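# Contrast-dependent rank of neural operators for the Dirichlet-to-Neumann map of rough planar conductivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kow, Aspri, Francini and Wang approximated the map from a conductivity to its Dirichlet-to-Neumann (DN) map by neural operators of algebraically growing rank, assuming more than two derivatives and a smallness condition. We determine what becomes of such bounds in the plane for conductivities that are bounded only in $BV$ or in $H^s$, $0<s<1$, have eigenvalues in $[1/K,K]$, and equal the identity near the boundary. The cost is the total rank $n$ of the nonlocal layers; pointwise layers are not counted. For symmetric matrix conductivities, the optimal error is $n^{-1/K+o(1)}$ on $BV$ and $n^{-\min\{s,\,s/(K(1-s))\}+o(1)}$ on $H^s$. We also find the exact exponents for surrogates that start from $n$ linear measurements. On $H^s$ their exponent is only $s/K$. For scalar conductivities the upper bounds persist, and the lower bounds hold with $\frac4\pi\arctan\frac1K$ in place of $\frac1K$. This fixes each scalar exponent within a factor $4/\pi$ and rules out any algebraic rate that is uniform in the contrast.

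## 1. Introduction

A neural operator alternates pointwise nonlinear maps with integral operators of finite rank, and serves as a substitute for an expensive map between function spaces. For general Lipschitz operators its size may have to be exponential in a power of the inverse error [16]. Algebraic bounds must therefore come from the structure of a particular equation.

Kow, Aspri, Francini and Wang [13, Theorem 7] obtained such bounds for the forward map $\gamma\mapsto\Lambda_\gamma$ of Calderón's problem. They assume that $\gamma$ is bounded in $H^s$ with $s>2+d/2$, and that $\gamma^{-1/2}\Delta\gamma^{1/2}$ is small. Their networks have logarithmic depth, bounded width and algebraic ranks, with exponents that do not involve the contrast of $\gamma$.

Conductivities in impedance tomography often have jumps and large contrast. We show that, in the plane, algebraic ranks survive for such conductivities, but the contrast enters the exponent.

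### 1.1. Related works

Qualitative approximation of the DN map by DeepONets was proved in [6], and the inverse map is treated in [8]. The lower bounds of [16] concern worst-case operators in a regularity class. Schaeffer [22] uses the Borsuk–Ulam theorem to obtain lower bounds over families of semilinear equations. Here the operator is fixed.

The separation between architectures in [15] comes from linear reconstruction of a discontinuous output. That mechanism is absent here, since DN maps of rough conductivities fixed near the boundary still have polylogarithmic metric entropy [21]. Our obstruction is the cost of reading the input.

Higher integrability of gradients goes back to Meyers [19]. Its sharp planar form is due to Astala [2] and Leonetti and Nesi [17]. The closest predecessor of our upper bounds is the work of Bonito, DeVore and Nochetto [4], who use Meyers' estimate for adaptive finite elements with discontinuous coefficients. Contrast-dependent fractional regularity also appears in the stability theory of [7]. We know of no earlier matching lower bounds for surrogates of the DN map on these classes.

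We borrow the singular solutions of [19] and of Piccinini and Spagnolo [20], and the adaptive partitions of Birman and Solomyak [3]. We also use the antipodal argument from nonlinear widths [9], and the cut-and-paste principle of communication complexity (see [1] for real-valued messages).

### 1.2. Our results and contributions

We compare three kinds of surrogate:

- an arbitrary function of the averages of $\gamma$ over $n$ equal pixels;
- an arbitrary function of $n$ optimally chosen linear functionals of $\gamma$, which includes DeepONet and PCA-Net;
- a neural operator whose nonlocal layers have total rank $n$.

Consider symmetric matrix conductivities on a disc, with eigenvalues in $[1/K,K]$, equal to the identity near the boundary and bounded in a space $X$. Theorem 11 states that the optimal errors are $n^{-\theta(1/K)+o(1)}$, with the following exponents.

| $X$ | $\theta^{\rm pix}(a)$ | $\theta^{\rm lin}(a)$ | $\theta^{\rm NO}(a)$ |
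|---|---|---|---|
| $BV$ | $a/2$ | $\min\{a,\ a/2+1/4\}$ | $a$ |
| $H^s$, $0<s<1$ | $sa$ | $sa$ | $\min\{s,\ sa/(1-s)\}$ |

For scalar conductivities the exponents lie between $\theta(1/K)$ and $\theta(\alpha_K)$, where
$$
\alpha_K=\frac4\pi\arctan\frac1K,\qquad \frac1K<\alpha_K<\min\Big\{1,\frac4{\pi K}\Big\}.
$$

Three consequences hold already for scalar conductivities.

1. On a $BV$ ball, accuracy $\varepsilon$ requires total rank at least $\varepsilon^{-\pi K/4}$ for small $\varepsilon$, and total rank $\varepsilon^{-K-o(1)}$ suffices. The lower bound applies to the architecture of [13], including its derivative channels (Corollary 12).
2. On an $H^s$ ball with $1-1/K\le s<1$, the necessary and sufficient total rank is $\varepsilon^{-1/s+o(1)}$. Every linear encoder needs at least $\varepsilon^{-\pi K/(4s)}$ measurements. The gap is an arbitrarily large power as $K\to\infty$.
3. Logarithmic depth, bounded width and algebraic rank remain attainable on all these classes, at the pixel exponent (Proposition 13).

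We do not determine the scalar exponents exactly in general, and we do not treat $d=3$. The construction that attains $\theta^{\rm NO}$ comes with no bound on the size of its pointwise layers.

## 2. The Dirichlet-to-Neumann map

Let $D(x,t)$ denote an open disc. Put $B=D(0,1)$, $B'=D(0,\frac12)$ and $Q_0=(-\frac12,\frac12)^2$. Fix $K>1$ and $M>0$, and let $\mathbb M_K$ be the set of real symmetric $2\times2$ matrices with eigenvalues in $[1/K,K]$.

The space $X$ is either $BV(\mathbb R^2)$, in which case $(s,p)=(1,1)$, or $H^s(\mathbb R^2)$ with $0<s<1$, in which case $p=2$. Define
$$
\mathcal A=\{\gamma:\mathbb R^2\to\mathbb M_K:\ \gamma=I\text{ outside }B',\ \|\gamma-I\|_X\le M\},
$$
and let $\mathcal S$ consist of its scalar members. Both sets are compact in $L^1(B)$.

Let $1/q=1/p-s/2$. For a square $Q$, let $\gamma_Q$ be the mean of $\gamma$ and put $\operatorname{osc}(Q)=\|\gamma-\gamma_Q\|_{L^q(Q)}$. For $\gamma\in\mathcal A$ and any family of disjoint open squares,
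$$
\|\gamma(\cdot+y)-\gamma\|_{L^p}\le C|y|^s,\qquad \sum_Q\operatorname{osc}(Q)^p\le C. \tag{1}
$$
The second bound follows by summing the scale-invariant Sobolev–Poincaré inequality over the squares.

If $u_f$ solves $\nabla\cdot\gamma\nabla u_f=0$ in $B$ with trace $f$, then $\langle\Lambda_\gamma f,g\rangle=\int_B\gamma\nabla u_f\cdot\nabla u_g$. We write $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_I$.

### 2.1. Low rank approximation and perturbation estimates

Let $\phi_1=\pi^{-1/2}\cos\vartheta,\phi_2,\dots$ be the nonconstant trigonometric basis of $L^2(\partial B)$, with eigenvalues $\lambda_j$ and harmonic extensions $v_j$. As in [13], we fix $r\ge0$ and measure errors in the norm
$$
\|T\|_{\mathbb H_r}^2=\sum_{j,k\ge1}(1+\lambda_j)^{-r}|\langle T\phi_j,\phi_k\rangle|^2 .
$$
Put $c_{jk}(\gamma)=\langle\tilde\Lambda_\gamma\phi_j,\phi_k\rangle$, $u_j=u_{\phi_j}$ and $\omega_j=\|\nabla v_j\|_{L^2(D(0,9/10))}$. The numbers $\omega_j$ decay exponentially. Hence a bound $t\,\omega_j\omega_k$ on all entries of an operator gives the bound $Ct$ on its norm.

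For two conductivities with values in $\mathbb M_K$, put $\delta=\gamma'-\gamma$. Green's identity and the energy estimate give
$$
\langle(\Lambda_{\gamma'}-\Lambda_\gamma)f,g\rangle=\int_B\delta\nabla u_f'\cdot\nabla u_g,\qquad 
\|\nabla(u_f'-u_f)\|_{2}\le K\|\delta\nabla u_f\|_{2}. \tag{2}
$$
Consequently
$$
\Big|\langle(\Lambda_{\gamma'}-\Lambda_\gamma)f,g\rangle-\int_B\delta\nabla u_f\cdot\nabla u_g\Big|\le K\|\delta\nabla u_f\|_2\|\delta\nabla u_g\|_2. \tag{3}
$$
By (2), $|c_{jk}(\gamma)|\le C\omega_j\omega_k$ on $\mathcal A$. Keeping only $j,k\le J$, with $J=O(\log n)$, therefore causes an error of at most $1/n$.

We use the following published result.

**Theorem 1** ([2, 17]). *Let $2<P<2K/(K-1)$ and let $D_1\Subset D_2$ be discs. For every measurable $\gamma:D_2\to\mathbb M_K$ and every $H^1$ solution of $\nabla\cdot\gamma\nabla u=0$ in $D_2$,*
$$
\|\nabla u\|_{L^P(D_1)}\le C(K,P,D_1,D_2)\|\nabla u\|_{L^2(D_2)}.
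$$

Fix such a $P$ and put $\mu=1-2/P$. Thus $\mu$ is an arbitrary number in $(0,1/K)$. Constants may depend on $K,M,X,r,\mu$ and on the exponent $a$ chosen in Section 2.3.

**Lemma 2.** *Let $\gamma,\gamma':B\to\mathbb M_K$ equal $I$ outside $Q_0$. Then*
$$
\|\nabla u_j\|_{L^P(D(0,4/5))}\le C\omega_j, \tag{4}
$$
$$
\Big|c_{jk}(\gamma')-c_{jk}(\gamma)-\int_B\delta\nabla u_j\cdot\nabla u_k\Big|\le C\omega_j\omega_k\|\delta\|_{2/\mu}^2. \tag{5}
$$
*If $\gamma\in\mathcal A$ and $|y|\le1/100$, then*
$$
\|\nabla u_j(\cdot+y)-\nabla u_j\|_{L^2(D(0,3/4))}\le C\omega_j|y|^{sp\mu/2}. \tag{6}
$$

*Proof.* By (2), $\|\nabla(u_j-v_j)\|_2\le C\omega_j$, so Theorem 1 gives (4). Since $\frac12=\frac1P+\frac\mu2$, (5) follows from (3), (4) and Hölder's inequality.

For (6), let $w=u_j(\cdot+y)-u_j$ and $\delta_y=\gamma(\cdot+y)-\gamma$. Then
$$
\nabla\cdot\gamma(\cdot+y)\nabla w=-\nabla\cdot(\delta_y\nabla u_j)\quad\text{in }D(0,\tfrac45).
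$$
Caccioppoli's inequality and (4) bound the left side of (6) by $C\omega_j(|y|+\|\delta_y\|_{2/\mu})$. As $\delta_y$ is bounded, $\|\delta_y\|_{2/\mu}\le C\|\delta_y\|_p^{p\mu/2}$. Now apply (1). ∎

### 2.2. Linear measurements

Let $\mathsf E_h$ denote averaging over the pixels of side $h$ that tile $Q_0$.

**Proposition 3.** *Let $n$ be large and $h=1/\lfloor\sqrt n\rfloor$.*

(i) *If $\gamma,\gamma'\in\mathcal A$ and $\mathsf E_h\gamma=\mathsf E_h\gamma'$, then $\|\Lambda_{\gamma'}-\Lambda_\gamma\|_{\mathbb H_r}\le Cn^{-sp\mu/2}$.*

(ii) *If $X=BV$, there are $O(n)$ linear functionals such that any $\gamma,\gamma'\in\mathcal A$ on which they agree satisfy*
$$
\|\Lambda_{\gamma'}-\Lambda_\gamma\|_{\mathbb H_r}\le Cn^{-\min\{\mu,\ \mu/2+1/4\}}\log^2n .
$$

*Proof.* (i) Put $R_j=\nabla u_j-\mathsf E_h\nabla u_j$, and define $R_j'$ likewise. By (4) and (6),
$$
\|R_j\|_{L^2(Q_0)}\le C\omega_jh^{sp\mu/2},\qquad\|R_j\|_{L^P(Q_0)}\le C\omega_j. \tag{7}
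$$
Since $\mathsf E_h\delta=0$, identity (2) becomes
$$
c_{jk}(\gamma')-c_{jk}(\gamma)=\int_{Q_0}\delta R_j'\cdot\nabla u_k+\int_{Q_0}\delta\,\mathsf E_h\nabla u_j'\cdot R_k. \tag{8}
$$
Moreover (1) gives $\|\delta\|_p\le Ch^s$, and so $\|\delta\|_{2/\mu}\le Ch^{sp\mu/2}$. Hölder's inequality with exponents $2/\mu,2,P$ bounds (8) by $C\omega_j\omega_kh^{sp\mu}$.

(ii) Choose $l$ with $n\le2^l<2n$. Each entry of $\mathsf E_{2^{-l}}\delta$ has at most $4n^2$ coefficients in the orthonormal Haar basis. By (1), with $q=2$, each generation contributes at most $C$ to their $\ell^1$ norm.

By the Kashin–Garnaev–Gluskin theorem [11], for $n<N$ there is an $n\times N$ matrix on whose kernel
$$
|z|_2\le C\big(\log(eN/n)/n\big)^{1/2}|z|_1.
$$
Apply such a matrix to the Haar coefficients, and also measure $\mathsf E_h\gamma$. Since $\|\delta-\mathsf E_{2^{-l}}\delta\|_2^2\le C/n$ by (1) and boundedness, agreement of the measurements implies
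$$
\mathsf E_h\delta=0,\qquad\|\delta\|_2\le Cn^{-1/2}\log^{3/2}n .
$$

If $\mu\le\frac12$, then (2) and (4) bound the $(j,k)$ entry by $C\omega_j\omega_k\|\delta\|_{1/\mu}\le C\omega_j\omega_k\|\delta\|_2^{2\mu}$.

If $\mu>\frac12$, then $2<2/\mu<P$. Interpolation in (7) gives $\|R_j\|_{2/\mu}\le C\omega_jh^{\mu-1/2}$. Hence (8) is at most $C\omega_j\omega_k\|\delta\|_2h^{\mu-1/2}$. Both cases give the claim. ∎

### 2.3. A hidden inner product

All our lower bounds come from one family of conductivities. Its background focuses the current into a small disc. Let $a_*=1/K$ in the matrix case and $a_*=\alpha_K$ in the scalar case, and fix $a\in(a_*,1)$.

**Lemma 4.** *There is $K_0\in(1,K)$ with the following property. For all small $\varrho>0$ and all $|x_0|\le\frac14$, there is a smooth $\gamma_0:\mathbb R^2\to\mathbb M_{K_0}$, scalar in the scalar case, with*
$$
\gamma_0=I\ \text{ on }D(x_0,\varrho)\text{ and outside }B',\qquad\|\gamma_0-I\|_X\le M/2.
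$$
*There are also a number $A\ge c\varrho^{a-1}$ and a solution $u_0$ of $\nabla\cdot\gamma_0\nabla u_0=0$ in $B$ such that*
$$
|\nabla u_0|\le CA\ \text{ on }B',\qquad|\nabla u_0(x)-Ae_1|\le CA|x-x_0|/\varrho\ \text{ on }D(x_0,\varrho/2).
$$
*The trace $f$ of $u_0$ satisfies $\|f\|_{H^r}\le C$, and $f=\cos\vartheta$ if $x_0=0$. The constants do not depend on $\varrho$ or $x_0$.*

The proof is in Appendix A.

Take disjoint squares $Q_1,\dots,Q_N\subset B'$ of side $h$ and centres $y_i$, which we call cells. Let $\mathcal B\subset\{1,\dots,N\}$ have $m$ elements. For a small number $\nu$, assume that
$$
|\nabla u_0|\le CA\text{ on }B';\qquad\gamma_0=I\ \text{ and }\ |\nabla u_0-Ae_1|\le C\nu A\ \text{ on }Q_i,\ i\in\mathcal B. \tag{9}
$$
The choice $\gamma_0=I$, $u_0=x_1$, $A=1$ is also allowed.

Fix $b\in C_c^\infty(D(0,\frac15))$ with $\int b=1$. Fix $\varphi\in C_c^\infty(D(0,\frac12))$ with $\varphi(x)=(x_2^2-x_1^2)/2$ on $D(0,\frac14)$. Put
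$$
g_i(x)=(\Delta\varphi)\Big(\frac{x-y_i}h\Big),\qquad b_i(x)=b\Big(\frac{x-y_i}h\Big).
$$
Thus $g_i$ has mean zero and is supported in a ring around the support of $b_i$.

Let $\xi,\eta\in[-1,1]^N$, with $\xi$ supported in $\mathcal B$ and $|\eta|_2^2\le m$. For $0<\kappa\le\nu$ and $0<\kappa'\le\nu\kappa$, define
$$
\gamma_{\xi,\eta}=\gamma_0+\Big(\kappa\sum_i\xi_ig_i+\kappa'\sum_i\eta_ib_i\Big)I .
$$
For small $\nu$, this conductivity takes values in $\mathbb M_K$. By scaling, and by interpolation between $L^2$ and $H^1$ when $X=H^s$,
$$
\|\gamma_{\xi,\eta}-\gamma_0\|_X\le Ch^{2/p-s}\big(\kappa m^{1/p}+\kappa'|\eta|_p\big). \tag{10}
$$

**Lemma 5.** *Let $\mathcal E(\xi,\eta)=\langle\tilde\Lambda_{\gamma_{\xi,\eta}}f,f\rangle$. Then*
$$
\mathcal E(\xi,\eta)-\mathcal E(\xi,-\eta)-\mathcal E(-\xi,\eta)+\mathcal E(-\xi,-\eta)=8\kappa\kappa'A^2h^2\big(\xi\cdot\eta+O(\nu m)\big).
$$

*Proof.* Put $H=Ah\sqrt m$ and $z_i(x)=h(\partial_1\varphi)((x-y_i)/h)$. The field $g_ie_1-\nabla z_i$ is divergence free and compactly supported in $Q_i$. On the support of $b_i$ we have $\nabla z_i=-e_1$.

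For $\hat u=u_0-\kappa A\sum\xi_iz_i$, assumption (9) gives
$$
\gamma_{\xi,0}\nabla\hat u=\gamma_0\nabla u_0+\kappa A\sum_i\xi_i(g_ie_1-\nabla z_i)+\mathcal R,\qquad\|\mathcal R\|_2\le C\nu\kappa H .
$$
Let $u_\xi$ be the solution for $\gamma_{\xi,0}$ with trace $f$. The energy estimate yields
$$
\|\nabla(u_\xi-\hat u)\|_2\le C\nu\kappa H,\qquad\|\nabla(u_\xi-u_0)\|_2\le C\kappa H .
$$
The function $b_\eta=\sum\eta_ib_i$ satisfies $\|b_\eta\|_\infty\le C$ and $\|b_\eta\nabla u_0\|_2\le CH$. Therefore
$$
\begin{aligned}
\int b_\eta\big(|\nabla u_\xi|^2-|\nabla u_0|^2\big)&=2\int b_\eta\nabla u_0\cdot\nabla(\hat u-u_0)+O(\nu\kappa H^2)\\
&=2\kappa A^2h^2\,\xi\cdot\eta+O(\nu\kappa H^2).
\end{aligned}
$$
Finally, (3) gives
$$
\mathcal E(\xi,\eta)=\mathcal E(\xi,0)+\kappa'\int b_\eta|\nabla u_\xi|^2+O(\kappa'^2H^2).
$$
Take the alternating sum and use $\kappa'\le\nu\kappa$. ∎

Suppose the output of a surrogate on the four inputs $\gamma_{\pm\xi,\pm\eta}$ does not depend on one of the two signs. Then the alternating sum of its outputs vanishes. Since $|\langle Tf,f\rangle|\le C\|T\|_{\mathbb H_r}$, its error on at least one of the four inputs is at least
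$$
c\,\kappa\kappa'A^2h^2\,(\xi\cdot\eta-C\nu m). \tag{11}
$$

## 3. Neural operators and their total rank

**Definition 6.** A neural operator $\mathcal G$ consists of three steps.

1. **(Lifting)** $U^{(0)}(x)=\mathcal L(x,\gamma(x))$, where $\mathcal L$ is continuous on $\bar B\times\mathbb M_K$.
2. **(Hidden layers)** For $1\le\ell\le\mathbf L$,
$$
U^{(\ell)}(x)=\sigma\Big(W^{(\ell)}U^{(\ell-1)}(x)+\sum_{i=1}^{n_\ell}\langle U^{(\ell-1)},\psi_{\ell i}\rangle\psi'_{\ell i}(x)+b^{(\ell)}\Big).
$$
Here $\sigma$ is continuous, and $\psi_{\ell i},\psi'_{\ell i}$ are bounded measurable vector-valued functions on $B$.
3. **(Projection)** $\mathcal G(\gamma)=\sum_{i=1}^{n_{\mathbf L+1}}\langle U^{(\mathbf L)},\psi_{\mathbf L+1,i}\rangle T_i$, with bounded $\psi_{\mathbf L+1,i}$ and fixed $T_i\in\mathbb H_r$.

Its *total rank* is $n_1+\dots+n_{\mathbf L+1}$.

For $\mathcal C=\mathcal A$ or $\mathcal S$, let
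$$
e_n^{\rm NO}(\mathcal C)=\inf_{\mathcal G}\ \sup_{\gamma\in\mathcal C}\|\tilde\Lambda_\gamma-\mathcal G(\gamma)\|_{\mathbb H_r},
$$
where $\mathcal G$ has total rank at most $n$. Define $e_n^{\rm lin}$ in the same way, with $\mathcal G$ any function of any $n$ linear functionals of $\gamma$. Define $e_n^{\rm pix}$ with $\mathcal G$ any function of $\mathsf E_h\gamma$, where $h=1/\lfloor\sqrt n\rfloor$.

**Remark 7.** Each nonzero scalar weight in a nonlocal layer of [13] defines a rank-one operator. A lower bound on the rank of these layers is therefore also a lower bound on the number of weights.

### 3.1. An adaptive neural operator

Let $Y=L^1(B;C(\mathbb M_K))$, and give $\mathcal A$ the $L^1$ topology. A *scheme of length $n$* is a list of numbers
$$
\tau_i(\gamma)=\int_BF_i^\gamma(x,\gamma(x))\,dx,\qquad1\le i\le n,
$$
where $F_i^\gamma\in Y$ depends continuously on $\gamma\in\mathcal A$ and is determined by $\tau_1(\gamma),\dots,\tau_{i-1}(\gamma)$. The next lemma follows the averaging idea of [14].

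**Lemma 8.** *For any scheme of length $n$ and any $T_i\in\mathbb H_r$, the map $\gamma\mapsto\sum\tau_i(\gamma)T_i$ is a uniform limit on $\mathcal A$ of neural operators of total rank at most $2n$, with activation $\sigma_2(t)=\max(t,0)^2$.*

*Proof.* Each $\tau_i$ is continuous, by dominated convergence. Since $\mathcal A$ is compact, $F_i^\gamma=F_i(\tau_1,\dots,\tau_{i-1})$ for a continuous $Y$-valued function $F_i$ on the set of attained values. Extend $F_i$ continuously to $\mathbb R^{i-1}$.

On a compact neighbourhood of the attained values, use a partition of unity to approximate $F_i$ uniformly in $Y$ by a continuous function $\hat F_i(\tau,x,G)$ that vanishes for $x$ near $\partial B$.

Let $\Phi_1>0$ be the first normalized Dirichlet eigenfunction of $B$. Suppose that $x$, $\gamma(x)$ and $\hat\tau_l\Phi_1(x)$ for $l<i$ are linear combinations of the current channels. The identity
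$$
4t=\sigma_2(t+1)+\sigma_2(-t-1)-\sigma_2(t-1)-\sigma_2(1-t)
$$
carries them through further layers. The function
$$
(x,G,z)\mapsto\hat F_i(z/\Phi_1(x),x,G)/\Phi_1(x)
$$
is continuous. One pointwise layer approximates it uniformly on compact sets, because $\sigma_2$ is not a polynomial [18]. The rank-one map $U\mapsto\langle U,\Phi_1\rangle\Phi_1$ then produces a new channel $\hat\tau_i\Phi_1$.

As the approximations are refined, induction on $i$ shows that $\hat\tau_i\to\tau_i$ uniformly on $\mathcal A$. The projection reads off the $n$ numbers $\hat\tau_i$. ∎

**Proposition 9.** *There is a neural operator of total rank $O(n\log n)$ whose error on $\mathcal A$ is at most $Cn^{-\min\{s,\ \mu sq/2\}}\log n$.*

*Proof.* **Step 1: a continuous adaptive partition.** Put $\lambda=n^{-1/p}$ and $\chi(t)=\min\{1,\max\{t-1,0\}\}$. Choose $l=O(\log n)$ with $n4^{-l}\le n^{-sq/2}$.

We assign weights to the dyadic subsquares of $Q_0$ of generations $0,\dots,l$. Start with $w_{Q_0}=1$, and give each child of $Q$ the weight
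$$
w_Q^+=w_Q\,\chi(\operatorname{osc}(Q)/\lambda).
$$
In generation $l$, set $w_Q^+=0$ instead. By (1), each generation has at most $n'=O(n)$ nonzero weights. Define
$$
\tilde\gamma=\sum_Q(w_Q-w_Q^+)\gamma_Q\mathbf 1_Q\ \text{ on }Q_0,\qquad\tilde\gamma=I\ \text{ elsewhere}.
$$
At almost every point of $Q_0$ the coefficients are nonnegative and sum to one. Hence $\tilde\gamma$ takes values in $\mathbb M_K$.

Before generation $l$, the inequality $w_Q>w_Q^+$ forces $\operatorname{osc}(Q)<2\lambda$. Jensen's inequality and (1) give
$$
\|\gamma-\tilde\gamma\|_q^q\le\sum_Q(w_Q-w_Q^+)\operatorname{osc}(Q)^q\le Cl\lambda^{q-p}+Cn4^{-l}\le Cn^{-sq/2}\log n. \tag{12}
$$

**Step 2: reading the partition.** Label the squares by distinct positive numbers $t_Q$. Suppose the weights of one generation are known. With sums over that generation, and for $0\le i<n'$, record first
$$
\sum_Qt_Q^i\,w_Q\int_Q\gamma,\qquad\text{and then}\qquad\sum_Qt_Q^i\,w_Q\int_Q|\gamma-\gamma_Q|^q .
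$$
Vandermonde matrices are invertible. So the first list determines $\gamma_Q$ whenever $w_Q\ne0$, and hence determines the integrands of the second list. The second list determines $\operatorname{osc}(Q)$ for these squares, and hence the next weights.

All the integrands depend continuously on $\gamma$. We obtain a scheme of length $O(n\log n)$ that determines $\tilde\gamma$.

**Step 3: a variational correction.** Let $\tilde u_j$ be the solution for $\tilde\gamma$ with trace $\phi_j$. It depends continuously on $\gamma$ in $H^1$. For $j,k\le J=O(\log n)$, append to the scheme the numbers
$$
\int_B(\gamma\nabla\tilde u_j\cdot\nabla\tilde u_k-\nabla v_j\cdot\nabla v_k)=c_{jk}(\tilde\gamma)+\int_B(\gamma-\tilde\gamma)\nabla\tilde u_j\cdot\nabla\tilde u_k .
$$
By (5), they differ from $c_{jk}(\gamma)$ by at most $C\omega_j\omega_k\|\gamma-\tilde\gamma\|_{2/\mu}^2$.

The squared norm is at most $C\|\gamma-\tilde\gamma\|_q^2$ if $2/\mu\le q$, and at most $C\|\gamma-\tilde\gamma\|_q^{q\mu}$ otherwise. Now use (12) and Lemma 8. ∎

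### 3.2. Indistinguishable conductivities

**Lemma 10.** *In Section 2.3, let $N=m\ge4n$. Let $\mathcal G$ be a neural operator of total rank at most $n$, or a function of $n$ linear functionals. Then there is $\xi\in[-1,1]^m$ with $|\xi|_2^2\ge m/2$ such that $\mathcal G$ takes the same value on all four inputs $\gamma_{\pm\xi,\pm\xi}$. This remains true if the lifting also depends continuously on finitely many derivatives of $\gamma$ at $x$.*

*Proof.* Let $\Omega=\bigcup_iD(y_i,h/4)$. Near each point of $\Omega$, the conductivity $\gamma_{\xi,\eta}$ is independent of $\xi$. Near each point of $B\setminus\Omega$, it is independent of $\eta$.

List the inner products $\tau_1,\dots,\tau_n$ in the order in which the network computes them. Each integrand at $x$ depends only on $x$, the lifting at $x$, and earlier inner products. Splitting the integrals over $B\setminus\Omega$ and $\Omega$ gives
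$$
\tau_i=G_i(\xi,\tau_1,\dots,\tau_{i-1})+G_i'(\eta,\tau_1,\dots,\tau_{i-1})
$$
with continuous $G_i,G_i'$. Linear functionals have the same form.

Let $T(\xi,\eta)\in\mathbb R^{2n}$ list all these summands. It is continuous and determines the output. Induction on $i$ shows that
$$
T(\xi,\eta)=T(\xi',\eta')\quad\Longrightarrow\quad T(\xi,\eta')=T(\xi',\eta)=T(\xi,\eta). \tag{13}
$$

Identify $\mathbb S^{2n}$ with the unit sphere of the space of real polynomials of degree at most $2n$. Each such polynomial $R$ has at most $2n$ zeros. By compactness, there is $t_0>0$ such that, for every $R\in\mathbb S^{2n}$, at most $2n$ of the numbers $|R(1)|,\dots,|R(m)|$ are below $t_0$.

Let $\xi_i(R)$ be $R(i)/t_0$ truncated to $[-1,1]$. The map $R\mapsto\xi(R)$ is odd and continuous, and $|\xi(R)|_2^2\ge m-2n\ge m/2$. The Borsuk–Ulam theorem provides $\xi=\xi(R)$ with $T(\xi,\xi)=T(-\xi,-\xi)$. Apply (13). ∎

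### 3.3. The optimal exponents

**Theorem 11.** *Let $K>1$, $M>0$ and $r\ge0$. Let $X=BV$, or $X=H^s$ with $0<s<1$. For $\bullet\in\{\mathrm{pix},\mathrm{lin},\mathrm{NO}\}$, let $\theta^\bullet$ be as in the table of Section 1.2. Then, as $n\to\infty$,*
$$
e_n^\bullet(\mathcal A)=n^{-\theta^\bullet(1/K)+o(1)}
$$
*and*
$$
n^{-\theta^\bullet(\alpha_K)-o(1)}\le e_n^\bullet(\mathcal S)\le n^{-\theta^\bullet(1/K)+o(1)} .
$$
*The lower bounds hold even if accuracy is required only for the $C^\infty$ members of the class.*

*Proof.* The upper bounds follow from Propositions 3 and 9 on letting $\mu\uparrow1/K$. For pixel and linear measurements, the surrogate returns $\tilde\Lambda_{\gamma'}$ for any $\gamma'\in\mathcal A$ with the given measurements. Note that $sq/2=sp/(2-sp)$ equals $1$ for $BV$ and $s/(1-s)$ for $H^s$.

For the lower bounds, fix $a\in(a_*,1)$ and put $\nu=1/\log n$. Except in Step 2, the cells indexed by $\mathcal B$ form a square block with
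$$
m\asymp h^{sp-2}.
$$
We apply Lemma 4 at the centre of the block, with $\varrho=h\sqrt m/\nu$. In each case $h$ is comparable to a negative power of $n$, so $\varrho\to0$. Then (9) holds and
$$
A^2h^2m\ge c\,\nu^2h^{spa}. \tag{14}
$$
We take $\kappa=\nu$. If $\kappa'|\eta|_p\le\nu m^{1/p}$, the right side of (10) is $O(\nu)$. The four smooth conductivities $\gamma_{\pm\xi,\pm\eta}$ then belong to the class for large $n$.

**Step 1: neural operators, concentrated perturbation.** Let $N=m=(2\lceil\sqrt n\rceil)^2$ and $h=m^{-1/(2-sp)}$. Centre the block at the origin and put $\kappa'=\nu^2$. Take $\eta=\xi$ from Lemma 10. By (11) and (14), the error is at least
$$
c\nu^5h^{spa}=n^{-asp/(2-sp)-o(1)}.
$$
The same bound holds for linear measurements.

**Step 2: neural operators, spread perturbation.** Keep $N$ and $m$, and take $\gamma_0=I$, $u_0=x_1$ and $A=1$. Let the cells tile $(-\frac18,\frac18)^2$, and put $\kappa=\nu h^s$ and $\kappa'=\nu\kappa$. The right side of (10) is again $O(\nu)$. Lemma 10 and (11) give an error of at least $c\nu^3h^{2s}=n^{-s-o(1)}$.

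Steps 1 and 2 together give the exponent $\theta^{\rm NO}(a)$.

**Step 3: pixels.** Let the cells be a block of $m$ pixels near the origin. Put $\kappa'=\nu^2$ and $\xi=\eta=(1,\dots,1)$. Each $g_i$ has mean zero, so the pixel averages do not depend on the sign of $\xi$. By (11) and (14), the error is at least $n^{-spa/2-o(1)}$.

**Step 4: linear measurements.** Tile $(-\frac18,\frac18)^2$ by $N$ cells, with $2n\le N\le Cn$, grouped into equal square blocks of $m\asymp h^{sp-2}$ cells. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto
$$
Z=\Big\{\eta:\ \text{all $n$ functionals vanish on }\sum_i\eta_ib_iI\Big\}.
$$
Since $\operatorname{tr}\Pi\ge N/2$, some block $\mathcal B$ has $\sum_{i\in\mathcal B}\Pi_{ii}\ge m/2$. We focus the current on this block.

Let $\xi$ consist of independent random signs on $\mathcal B$ and vanish elsewhere. The variable $\xi\cdot\Pi\xi$ lies in $[0,m]$ and has mean at least $m/2$. It is therefore at least $m/4$ with probability at least $1/3$.

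The rows of $\Pi$ have length at most one. By Hoeffding's inequality, $|\Pi\xi|_\infty>L:=2\sqrt{\log N}$ has probability at most $2/N$. Hence, for some choice of $\xi$, the vector $\eta=\Pi\xi/L\in Z$ satisfies
$$
|\eta|_\infty\le1,\qquad|\eta|_2^2\le m,\qquad\xi\cdot\eta\ge\frac m{4L}.
$$
The last quantity dominates $C\nu m$ for large $n$.

Since $|\eta|_p\le N^{1/p-1/2}m^{1/2}$, we may take $\kappa'=\nu^2(m/N)^{1/p-1/2}$. The measurements do not depend on the sign of $\eta$. As $m/N\asymp h^{sp}\asymp n^{-sp/2}$, estimates (11) and (14) give an error of at least
$$
n^{-\frac{sp}2\left(a+\frac1p-\frac12\right)-o(1)} .
$$
This exponent is $a/2+1/4$ for $BV$ and $sa$ for $H^s$. Together with Step 1, it gives $\theta^{\rm lin}(a)$.

Finally, let $a\downarrow a_*$. ∎

Scalar conductivities can attain the critical exponent of Theorem 1 [10]. Those examples use laminates on many scales, and we have not fitted them into a fixed ball of $X$. This is why $\alpha_K$ appears in the scalar lower bounds.

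## 4. Application to networks of bounded width

The formulas of [13, Definition 5] make sense for every smooth positive scalar conductivity. There $N_1$ is the number of Dirichlet eigenfunctions in each nonlocal layer, $d_\ell$ is the width of layer $\ell$, and $J,N_2,N_3$ are the ranks in the projection.

**Corollary 12.** *Suppose an operator of [13, Definition 5], with any continuous activation and any weights, has error at most $\varepsilon$ on $\mathcal S\cap C^\infty$. Then, regardless of $J,N_2,N_3$,*
$$
N_1\sum_{\ell=1}^{\mathbf L}d_\ell\ \ge\ \varepsilon^{-1/\theta^{\rm NO}(\alpha_K)+o(1)}\qquad(\varepsilon\to0).
$$
*For $X=BV$, bounded width and logarithmic depth thus force $N_1\ge\varepsilon^{-\pi K/4}$ for small $\varepsilon$.*

*Proof.* Steps 1 and 2 above use only $f=\cos\vartheta$, so only the $(1,1)$ entry of the output matters. This entry is computed by the branch $j=1$, whose $\ell$th nonlocal layer has rank at most $N_1d_\ell$.

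The projection adds one integral. Its integrand at $x$ depends only on $x$, the hidden channels at $x$, and $\gamma(x),\nabla\gamma(x)$. The proof of Lemma 10 therefore applies with $n=1+N_1\sum d_\ell$. The last assertion uses $1/\alpha_K>\pi K/4$. ∎

An algebraic rank is still enough. To see this, we change the lifting and the kernels and emulate a Galerkin iteration, as was done for Darcy flow in [12].

**Proposition 13.** *Accuracy $\varepsilon$ on $\mathcal A$ is attained by a neural operator with activation $\sigma_2$ and $O(\log\varepsilon^{-1})$ parallel branches. Each branch has bounded width, depth $O(\log\varepsilon^{-1})$, and nonlocal layers of rank*
$$
N_1\le\varepsilon^{-2K/(sp)-o(1)}.
$$

*Proof.* Let $V$ be the span of the first $N_1$ Dirichlet eigenfunctions, and let $\Pi_V$ be the $L^2$ projection onto $\nabla V$. Let $\bar u_j\in v_j+V$ be the Galerkin solution.

The function $u_j-v_j$ is harmonic outside $B'$ and vanishes on $\partial B$. Together with (6), this bounds its $H^{1+t}(B)$ norm by $C\omega_j$ for each $0<t<sp\mu/2$. The space $H^{1+t}\cap H_0^1$ is the domain of the power $(1+t)/2$ of the Dirichlet Laplacian. Weyl's law and Céa's lemma therefore give
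$$
\|\nabla(\bar u_j-u_j)\|_2\le C\omega_jN_1^{-t/2}.
$$
By Galerkin orthogonality,
$$
\int_B(\gamma-I)\nabla\bar u_j\cdot\nabla v_k-c_{jk}(\gamma)=\int_B\gamma\nabla(\bar u_j-u_j)\cdot\nabla(\bar u_k-u_k)=O(\omega_j\omega_kN_1^{-t}).
$$

Branch $j$ starts from $\gamma$ and $e=\nabla v_j$, and iterates
$$
e\mapsto e-K^{-1}\Pi_V(\gamma e).
$$
On $\nabla v_j+\nabla V$, this map contracts by the factor $1-K^{-2}$ and has fixed point $\nabla\bar u_j$. Since $\sigma_2$ represents products and the identity exactly, each iteration takes two layers of bounded width.

After $O(\log\varepsilon^{-1})$ iterations, output $\int_B(\gamma-I)e\cdot\nabla v_k$ for $j,k\le J=O(\log\varepsilon^{-1})$. The claim follows because $t$ can be taken arbitrarily close to $sp/(2K)$. ∎

## Appendix A. Focusing conductivities

We prove Lemma 4, using polar coordinates $(\rho,\vartheta)$.

**The angular profile.** We need a smooth conductivity $\Gamma(\vartheta)$ that is invariant under the reflection $x_1\mapsto-x_1$ and takes values in some $\mathbb M_{K_0}$ with $K_0<K$. In the half-plane $x_1>0$ it must have solutions
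$$
\rho^{\pm a_0}\Theta(\vartheta),\qquad0<a_0\le a,\qquad\Theta\asymp\cos\vartheta .
$$

In the matrix case, take Meyers' example [19]:
$$
\Gamma=a^{-1}e_\rho\otimes e_\rho+a\,e_\vartheta\otimes e_\vartheta,\qquad a_0=a,\qquad\Theta=\cos\vartheta.
$$

In the scalar case, start from the $\pi$-periodic profile of [20]. With $\alpha=\alpha_K$, put
$$
(\Gamma_*,\Theta_*)=\begin{cases}\big(K,\ \cos\alpha\vartheta\big),&|\vartheta|<\pi/4,\\ \big(K^{-1},\ K\sin(\alpha(\tfrac\pi2-|\vartheta|))\big),&\pi/4<|\vartheta|<\pi/2.\end{cases}
$$
Since $\tan(\alpha\pi/4)=1/K$, both $\Theta_*$ and $\Gamma_*\Theta_*'$ are continuous on $(-\frac\pi2,\frac\pi2)$. Hence $\int\Gamma_*\Theta_*'^2=\alpha^2\int\Gamma_*\Theta_*^2$ over this interval.

Choose a smooth, even, $\pi$-periodic $\Gamma$ with values in $(1/K,K)$, close to $\Gamma_*$ in $L^1$. By Rayleigh's principle, the first Dirichlet eigenvalue $a_0^2$ of $-(\Gamma\Theta')'=a_0^2\Gamma\Theta$ on this interval is at most $a^2$. Its positive eigenfunction has simple zeros at the endpoints, so $\Theta\asymp\cos\vartheta$.

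**Localization.** Let $R\le\frac14$ and $\varrho\le R/16$. Choose a smooth cutoff $0\le\zeta\le1$, supported in $[\varrho,R]$ and equal to $1$ on $[2\varrho,R/2]$, with $|\zeta^{(i)}(\rho)|\le C_i\rho^{-i}$. Put
$$
\gamma_*=I+\zeta(|x|)(\Gamma-I).
$$
Then $|\nabla\gamma_*|\le C/|x|$, so $\|\gamma_*-I\|_{W^{1,t}}\le CR^{2/t-1}$ for $1\le t<2$. We have $W^{1,1}\subset BV$ and $W^{1,2/(2-s)}\subset H^s$ for $0<s<1$. We can therefore fix $R$, independently of $\varrho$, so that $\|\gamma_*-I\|_X\le M/2$.

Let $R_0=1$ if $x_0=0$, and $R_0=2$ otherwise. Let $U$ solve $\nabla\cdot\gamma_*\nabla U=0$ in $D(0,R_0)$ with trace $x_1$. It is odd in $x_1$, positive for $x_1>0$, and bounded by $2$.

**Amplification.** Write $U_t=U(te_1)$. After rescaling by $t$, the coefficients on $t/4<|x|<3t/2$ are uniformly smooth. The interior and boundary Harnack inequalities [5], together with Hopf's lemma, give
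$$
U(x)\asymp U_t\,x_1/t\qquad(t/2\le|x|\le t,\ x_1>0,\ 0<t\le\tfrac12). \tag{15}
$$
Since $U$ is harmonic in $D(0,\varrho)$, the same comparison with $t=\varrho/2$ holds on the whole half-disc of radius $\varrho/2$. Thus
$$
A:=\partial_1U(0)\asymp U_{\varrho/2}/\varrho\asymp U_{4\varrho}/\varrho .
$$

Comparison with $(1-R^2/|x|^2)x_1$ in the outer half-annulus gives $U_{1/2}\ge3/8$. By (15), $U_{R/2}\ge c$.

For $4\varrho\le t\le R/2$, estimate (15) and the maximum principle give
$$
U\ge c\,U_t\,t^{-a_0}\big(\rho^{a_0}-(2\varrho)^{2a_0}\rho^{-a_0}\big)\Theta\qquad(2\varrho\le\rho\le t,\ x_1>0).
$$
Evaluating at $4\varrho e_1$, we obtain
$$
A\varrho\ge c(\varrho/t)^{a_0}U_t. \tag{16}
$$
The choice $t=R/2$ yields $A\ge c\varrho^{a_0-1}\ge c\varrho^{a-1}$.

**Gradient bounds.** Combine (15) and (16) with $a_0<1$, the maximum principle, $|U|\le2$ and $A\ge c$. This gives
$$
|U(x)|\le CA\max\{|x|,\varrho\}\qquad\text{in }D(0,R_0).
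$$
Interior estimates at the scale $\max\{|x|,\varrho\}$ yield $|\nabla U|\le CA$ on $D(0,\frac34)$ and $|\nabla^2U|\le CA/\varrho$ on $D(0,\varrho/2)$. Oddness gives $\nabla U(0)=Ae_1$.

Set $\gamma_0=\gamma_*(\cdot-x_0)$ and $u_0=U(\cdot-x_0)$. If $x_0=0$, the trace of $u_0$ is $\cos\vartheta$. Otherwise $u_0$ is bounded and harmonic in a fixed neighbourhood of $\partial B$, so its trace is bounded in $H^r$. ∎
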